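# A sharp information law for multiple measurement vectors sharing one Gaussian matrix, and a threshold for approximate joint support set reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $S$ signal vectors in $\mathbb R^N$ that are measured by the same $M\times N$ Gaussian matrix in unit Gaussian noise. Their joint distribution is known but need not have any independence structure, and $S$ may grow. We prove three results.

First, if the signal matrix has spectral norm at most $\kappa$, the mutual information equals the area under a log-determinant error curve, up to $8+6\log(1+4\kappa^2)$ times the initial height of that curve. This factor does not depend on $N$, $M$ or $S$.

Second, if the average power per vector is bounded and $S=o(M)$, the mutual information is given up to $o(MS)$ by a variational formula that contains no measurement matrix. The formula can fail at every fixed ratio $S/M\in(0,1]$.

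Third, let the joint support set be uniformly random of size $K$, with $M\asymp K$, $S\asymp\log(N/K)\to\infty$ and $S=o(K)$. Under bounds on the power, spectral norm and row energies of the signal, we determine to a factor $1+o(1)$ the number of measurements needed to find all but $o(K)$ support indices. The threshold is explicit for Gaussian amplitudes that are correlated across the vectors.

Keywords: compressed sensing, multiple measurement vectors, joint support set, mutual information

## 1. Introduction

In compressed sensing, a sparse vector is estimated from a few linear measurements. The multiple measurement vectors (MMV) model [2] applies one matrix to $S$ vectors whose non-zero entries lie in a common set of $K$ positions. Its basic question is how the number $M$ of measurements per vector falls as $S$ grows.

Duarte *et al.* [3] and Tang and Nehorai [4] gave sufficient conditions for large $S$. Park, Ryu and Lee [1] proposed the condition $M=\Omega(\frac KS\log(N/K)+K)$. They assume that the residual covariance of each incorrect support set has its smallest eigenvalue above the noise level. With a common Gaussian matrix, this fails whenever the incorrect set misses fewer than $S$ indices. The difficulty is real: the errors of the $S$ vectors interact through an $S\times S$ matrix, and its whole spectrum matters.

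The closest sharp results keep $S$ fixed. Jin and Rao [5] found the support recovery threshold for fixed $K$ and $S$. For $S=1$ and i.i.d. signals, Reeves and Pfister [8] and Barbier *et al.* [9] proved the replica formula for the mutual information under technical conditions. A main step of [8], based on a conditional central limit theorem [10], shows that a new measurement adds about $\frac12\log(1+\mathrm{mmse})$ nats. The total error there is $O(N^{1-r})$ for some $r\in(0,1)$, when $M=O(N)$.

Zhu, Baron and Krzakala [11] computed the MMV formula heuristically for fixed $S$ and Bernoulli–Gaussian signals. Aubin *et al.* [12] treated fixed $S$ and i.i.d. rows under a regularity assumption. For growing $S$, order-wise conditions are known, both with independent matrices [6] and with a common matrix [7].

Here we obtain sharp laws for growing $S$ and general signal distributions.

- Theorem 7 relates information to estimation error for every signal distribution of bounded spectral norm, with no restriction on $S$.
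- Theorem 8 evaluates the information for every distribution of bounded average power when $S=o(M)$. Proposition 9 shows that this range cannot be enlarged.
- Theorem 10 and Corollary 11 give the threshold for approximate support reconstruction, under the signal bounds stated there. They cover the regime in which the two terms of the condition in [1] are comparable.

The proofs use Eldan's stochastic localization [13] and Lieb's concavity theorem [14], whose use for matrix martingales follows Tropp [15]. Exchanging measurements for direct observations follows adaptive interpolation [16] and the Hamilton–Jacobi viewpoint [17].

Sec. 2 gives the model. Sec. 3 defines the decoder and proves the lemmas. Sec. 4 contains the main results, and Sec. 5 concludes.

## 2. Notations and system model

Bold capital letters are matrices and bold small letters are vectors. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\preceq$ is the semidefinite order. The $i$th row of $\mathbf X$, written as a column, is $\mathbf x^i$. The matrix $\mathbf X_{\mathcal J}$ keeps the rows indexed by $\mathcal J$. Logarithms are natural, and $c$ is an absolute constant whose value may change.

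The model is

$$\mathbf Y=\mathbf F\mathbf X+\mathbf Z\in\mathbb R^{M\times S}.\tag{1}$$

The columns of $\mathbf X\in\mathbb R^{N\times S}$ are the signal vectors, and $\mathbb E\|\mathbf X\|_F^2<\infty$. The entries of $\mathbf F$ and $\mathbf Z$ are i.i.d. $\mathcal N(0,1)$ and independent of $\mathbf X$. The joint support set $\mathcal I$ indexes the non-zero rows of $\mathbf X$. The decoder knows $\mathbf F$ and the law of $\mathbf X$.

A *measurement* is one row of (1), that is, a pair $(\mathbf f,\mathbf y)$ with $\mathbf y=\mathbf X^T\mathbf f+\mathbf z$. Let $\mathcal D_m$ consist of the first $m$ measurements, and put $I_m:=I(\mathbf X;\mathcal D_m)$.

A *direct observation of precision* $\mathbf T\succeq0$ is

$$\mathbf V_{\mathbf T}:=\mathbf X\mathbf T^{1/2}+\mathbf W\in\mathbb R^{N\times S},$$

where $\mathbf W$ is an independent standard Gaussian matrix. By sufficiency, two such observations with independent noises are equivalent to one whose precision is the sum of theirs.

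For $\mathbf Q\succ0$, let $\psi(\mathbf Q):=\frac12(\operatorname{tr}\mathbf Q-S-\log\det\mathbf Q)$. This function is convex and non-negative. For $\mathbf C\succeq0$,

$$\tfrac12\log\det(\mathbf I+\mathbf C)=\min_{\mathbf Q\succ0}\left\{\tfrac12\operatorname{tr}(\mathbf Q\mathbf C)+\psi(\mathbf Q)\right\},\tag{2}$$

and the minimizer is $(\mathbf I+\mathbf C)^{-1}$.

## 3. Posterior mean decoder

**Definition 1:** Given data $\mathcal G$, the posterior mean decoder returns $\hat{\mathbf X}:=\mathbb E[\mathbf X|\mathcal G]$. Its error matrix and log-determinant error are

$$\mathbf C(\mathcal G):=\mathbb E\big[(\mathbf X-\hat{\mathbf X})^T(\mathbf X-\hat{\mathbf X})\,\big|\,\mathcal G\big],\qquad \phi(\mathcal G):=\tfrac12\,\mathbb E\log\det(\mathbf I+\mathbf C(\mathcal G)).$$

We write $\phi_m:=\phi(\mathcal D_m)$.

Suppose that $\mathcal G'$ contains $\mathcal G$ and has posterior mean $\hat{\mathbf X}'$. The law of total covariance and the tangent bound for the concave function $\log\det$ give

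$$2\phi(\mathcal G)-2\phi(\mathcal G')\ \ge\ \mathbb E\big\|(\hat{\mathbf X}'-\hat{\mathbf X})(\mathbf I+\mathbf C(\mathcal G))^{-1/2}\big\|_F^2\ \ge\ 0.\tag{3}$$

If $(\mathbf f,\mathbf z)$ is independent of $(\mathbf X,\mathcal G)$, the Gaussian maximum entropy bound and Jensen's inequality give

$$I(\mathbf X;\mathbf f,\mathbf y\,|\,\mathcal G)\le\phi(\mathcal G).\tag{4}$$

The next three lemmas reverse (4). In them we assume

$$\mathbb E\mathbf X=0,\qquad \mathbf I+\mathbf X^T\mathbf X\preceq b\mathbf I\quad\text{almost surely}.$$

We whiten the first measurement by setting

$$\mathbf A:=\mathbf I+\mathbb E\mathbf X^T\mathbf X,\qquad \boldsymbol\Xi:=\mathbf X\mathbf A^{-1/2},\qquad \mathbf w:=\mathbf A^{-1/2}\mathbf y=\boldsymbol\Xi^T\mathbf f+\mathbf A^{-1/2}\mathbf z .$$

Then $\mathbb E\mathbf w\mathbf w^T=\mathbf I$. We reveal $\mathbf w$ gradually through $\boldsymbol\eta_t:=t\mathbf w+\boldsymbol\beta_t$, where $\boldsymbol\beta$ is an independent Brownian motion in $\mathbb R^S$. Let $\mathbb E_t$ and $\operatorname{Cov}_t$ be conditional on $\mathbf f$ and the path up to time $t$, for which $(\mathbf f,\boldsymbol\eta_t)$ is sufficient. With $\boldsymbol\xi^j$ the rows of $\boldsymbol\Xi$, define

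$$\hat{\boldsymbol\Xi}_t:=\mathbb E_t\boldsymbol\Xi,\qquad \boldsymbol\Gamma_t:=\operatorname{Cov}_t(\mathbf w),\qquad \mathbf G_{j,t}:=\operatorname{Cov}_t(\boldsymbol\xi^j,\mathbf w),$$

$$\mathbf E_t:=\mathbf A^{-1}+\sum_j\operatorname{Cov}_t(\boldsymbol\xi^j),\qquad \mathbf H_t:=\boldsymbol\Gamma_t-\frac{\mathbf I}{1+t}.$$

Given $(\boldsymbol\Xi,\mathbf f,\boldsymbol\eta_t)$, the vector $\mathbf w$ is Gaussian with covariance $(\mathbf A+t\mathbf I)^{-1}$ and mean $(\mathbf A+t\mathbf I)^{-1}(\mathbf A\boldsymbol\Xi^T\mathbf f+\boldsymbol\eta_t)$. The law of total covariance therefore gives

$$\mathbf H_t\succeq-\Big(\frac1{1+t}-\frac1{b+t}\Big)\mathbf I,\qquad \|\mathbf H_t\|\le\frac{c_b(1+\|\mathbf f\|^2)}{(1+t)^2},\tag{5}$$

where $c_b$ depends only on $b$. The second bound is needed only for convergence of integrals.

We also use the standard filtering equation $d\,\mathbb E_tg=\operatorname{Cov}_t(g,\mathbf w)\,d\tilde{\boldsymbol\beta}_t$, where $\tilde{\boldsymbol\beta}$ is the innovation Brownian motion. It yields

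$$d\hat{\boldsymbol\xi}^j_t=\mathbf G_{j,t}\,d\tilde{\boldsymbol\beta}_t,\qquad d\boldsymbol\Gamma_t=-\boldsymbol\Gamma_t^2\,dt+d(\text{local martingale}).\tag{6}$$

**Lemma 2:** Let $a(t):=-\mathbb E\operatorname{tr}\mathbf H_t$. Then $a(t)\ge0$, $\int_0^\infty a(t)\,dt=2(\phi_0-I_1)$, and

$$a(t)=\frac{\mathbb E\|\hat{\boldsymbol\Xi}_t\|_F^2}{(1+t)^2}+\frac t{1+t}\,\mathbb E\Big[\operatorname{tr}\big((\mathbf E_t-\mathbf I)\mathbf H_t\big)+\sum_j\operatorname{tr}\mathbf G_{j,t}^2\Big].\tag{7}$$

*Proof:* The linear estimate $\boldsymbol\eta_t/(1+t)$ of $\mathbf w$ has mean squared error $S/(1+t)$, so $a(t)\ge0$.

Let $h$ denote differential entropy. The I-MMSE identity [18] states that $I(\mathbf w;\boldsymbol\eta_T|\mathbf f)=\frac12\int_0^T\mathbb E\operatorname{tr}\boldsymbol\Gamma_t\,dt$. Hence

$$\int_0^Ta(t)\,dt=S\log\big(2\pi e(1+1/T)\big)-2h(\mathbf w+\boldsymbol\beta_T/T\,|\,\mathbf f).$$

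The last entropy exceeds $h(\mathbf w|\mathbf f)$ by an amount between $0$ and $\frac12\log\det(\mathbf I+\mathbf A/T)$. Also $h(\mathbf w|\mathbf f)=\frac S2\log(2\pi e)+I_1-\phi_0$. Letting $T\to\infty$ proves the integral formula.

For (7), fix $t$ and put $\tilde{\mathbf w}:=\mathbf w-\mathbb E_t\mathbf w$ and $\tilde{\boldsymbol\xi}^j:=\boldsymbol\xi^j-\hat{\boldsymbol\xi}^j_t$. Since $\mathbb E_t\tilde{\mathbf w}=0$,

$$\mathbb E\operatorname{tr}\boldsymbol\Gamma_t=\sum_j\mathbb E\big[f(j)\langle\tilde{\boldsymbol\xi}^j,\tilde{\mathbf w}\rangle\big]+\mathbb E\langle\mathbf A^{-1/2}\mathbf z,\tilde{\mathbf w}\rangle.$$

The posterior means $\mathbb E_t\mathbf w$ and $\hat{\boldsymbol\xi}^j_t$ are smooth functions of $(\mathbf f,\boldsymbol\eta_t)$ with polynomially bounded derivatives. Their Jacobians in $\boldsymbol\eta_t$ are $\boldsymbol\Gamma_t$ and $\mathbf G_{j,t}$. Differentiating in $f(j)$ with $\boldsymbol\Xi,\mathbf z,\boldsymbol\beta_t$ fixed gives

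$$\partial_j\tilde{\mathbf w}=(\mathbf I-t\boldsymbol\Gamma_t)\tilde{\boldsymbol\xi}^j+\mathbf u_j,\qquad \partial_j\tilde{\boldsymbol\xi}^j=-t\,\mathbf G_{j,t}\tilde{\boldsymbol\xi}^j+\mathbf u_j'.$$

Here $\mathbf u_j$ and $\mathbf u_j'$ are functions of $(\mathbf f,\boldsymbol\eta_t)$, so their inner products with $\tilde{\boldsymbol\xi}^j$ and $\tilde{\mathbf w}$ have mean zero. The Jacobian of $\tilde{\mathbf w}$ in $\mathbf z$ is $(\mathbf I-t\boldsymbol\Gamma_t)\mathbf A^{-1/2}$. Gaussian integration by parts in $\mathbf f$ and $\mathbf z$ now gives

$$\mathbb E\operatorname{tr}\boldsymbol\Gamma_t=\mathbb E\operatorname{tr}\big(\mathbf E_t(\mathbf I-t\boldsymbol\Gamma_t)\big)-t\sum_j\mathbb E\operatorname{tr}\mathbf G_{j,t}^2 .$$

Substitute $\mathbf I-t\boldsymbol\Gamma_t=\mathbf I/(1+t)-t\mathbf H_t$ and $\mathbb E\operatorname{tr}\mathbf E_t=S-\mathbb E\|\hat{\boldsymbol\Xi}_t\|_F^2$. Rearranging yields (7). ∎

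**Lemma 3:** Let $\boldsymbol\Omega_t:=\int_0^t\frac u{1+u}\mathbf H_u\,du$ and $\boldsymbol\Omega:=\boldsymbol\Omega_\infty$. Then $\boldsymbol\Omega\succeq-(\log b)\mathbf I$ and $\mathbb E\operatorname{tr}e^{\boldsymbol\Omega}\le S$.

*Proof:* The first claim follows from (5). For the second, let $\boldsymbol\Lambda_t:=\mathbf I+(t+\frac12)\mathbf H_t$. This matrix is positive definite because $\mathbf H_t\succeq-\mathbf I/(1+t)$. By (6), its drift is

$$\mathbf D_t=-\frac t{1+t}\mathbf H_t-\Big(t+\frac12\Big)\mathbf H_t^2 .$$

Apply Itô's formula to $\zeta_t:=\operatorname{tr}\exp(\boldsymbol\Omega_t+\log\boldsymbol\Lambda_t)$. Lieb's theorem [14] states that $\boldsymbol\Lambda\mapsto\operatorname{tr}\exp(\boldsymbol\Omega+\log\boldsymbol\Lambda)$ is concave on positive definite matrices for each symmetric $\boldsymbol\Omega$. Since $\boldsymbol\Omega_t$ has finite variation, the second-order Itô term is non-positive.

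The matrix $\mathbf D_t$ commutes with $\boldsymbol\Lambda_t$, so the derivative of the logarithm at $\boldsymbol\Lambda_t$ in direction $\mathbf D_t$ is $\boldsymbol\Lambda_t^{-1}\mathbf D_t$. The first-order drift of $\zeta_t$ is thus the trace of $\exp(\boldsymbol\Omega_t+\log\boldsymbol\Lambda_t)$ times

$$\frac t{1+t}\mathbf H_t+\boldsymbol\Lambda_t^{-1}\mathbf D_t=-\frac{t+1/2}{1+t}\,\boldsymbol\Lambda_t^{-1}\mathbf H_t^2\preceq0 .$$

Hence $\zeta_t$ is a non-negative local supermartingale, and $\mathbb E\zeta_0=S+\frac12\mathbb E\operatorname{tr}\mathbf H_0=S$. By (5), $\boldsymbol\Lambda_t\to\mathbf I$. Fatou's lemma completes the proof. ∎

**Lemma 4:** We have $\phi_0-I_1\le(8+6\log b)(\phi_0-\phi_1)$.

*Proof:* Put $\ell:=\log b$, $\Delta:=2(\phi_0-I_1)$ and $\delta:=2(\phi_0-\phi_1)$. At $t=\infty$, the posterior of $\mathbf X$ is its posterior given $\mathcal D_1$. By (6) and (3),

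$$\mathbb E\|\hat{\boldsymbol\Xi}_t\|_F^2\le\mathbb E\|\hat{\boldsymbol\Xi}_\infty\|_F^2=\int_0^\infty\sum_j\mathbb E\|\mathbf G_{j,u}\|_F^2\,du\le\delta .$$

Let $\mathbf B:=\mathbf A^{-1}+\mathbb E_\infty[\boldsymbol\Xi^T\boldsymbol\Xi]$. Then $0\prec\mathbf B\preceq b\mathbf I$, $\mathbb E\mathbf B=\mathbf I$, and $\mathbf E_t=\mathbb E_t\mathbf B-\hat{\boldsymbol\Xi}_t^T\hat{\boldsymbol\Xi}_t$. With (5), this gives

$$\mathbb E\operatorname{tr}\big((\mathbf E_t-\mathbf I)\mathbf H_t\big)\le\mathbb E\operatorname{tr}\big((\mathbf B-\mathbf I)\mathbf H_t\big)+\delta\Big(\frac1{1+t}-\frac1{b+t}\Big).$$

Integrating (7) and using $\operatorname{tr}\mathbf G^2\le\|\mathbf G\|_F^2$, we obtain

$$\Delta\le(2+\ell)\delta+\mathbb E\operatorname{tr}\big((\mathbf B-\mathbf I)\boldsymbol\Omega\big).\tag{8}$$

We claim that for $0<x\le b$ and $y\ge-\ell$,

$$(x-1)y\le(2+2\ell)(x-1-\log x)+\tfrac12(e^y-1-y).\tag{9}$$

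The right side is non-negative, so two cases remain.

- Let $x<1$ and $y<0$. Then $x-1-\log x\ge(1-x)^2/2$ and $e^y-1-y\ge y^2/(2+|y|)\ge y^2/(2+\ell)$. The arithmetic–geometric mean inequality gives (9).
- Let $x>1$ and $y>0$. The maximum over $y$ of $(x-1)y-\frac12(e^y-1-y)$ is $\int_0^{x-1}\log(1+2v)\,dv$. On this range, $\frac{1+v}v\log(1+2v)\le2+\log(1+2v)\le2+2\ell$. Since $\int_0^{x-1}\frac v{1+v}\,dv=x-1-\log x$, (9) follows.

Apply (9) to each pair of eigenvalues of $\mathbf B$ and $\boldsymbol\Omega$, weighted by the squared inner product of the two eigenvectors. These weights are doubly stochastic, so

$$\operatorname{tr}\big((\mathbf B-\mathbf I)\boldsymbol\Omega\big)\le(2+2\ell)\operatorname{tr}(\mathbf B-\mathbf I-\log\mathbf B)+\tfrac12\operatorname{tr}(e^{\boldsymbol\Omega}-\mathbf I-\boldsymbol\Omega).$$

We have $\mathbf B\succeq\mathbf E_\infty=\mathbf A^{-1/2}(\mathbf I+\mathbf C(\mathcal D_1))\mathbf A^{-1/2}$. Hence the first trace on the right has mean $-\mathbb E\log\det\mathbf B\le\delta$. By Lemmas 2 and 3, the second has mean at most $\int_0^\infty\frac t{1+t}a(t)\,dt\le\Delta$. Now (8) gives $\Delta\le(4+3\ell)\delta+\Delta/2$, which is the claim. ∎

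We next define the quantity that replaces the measurement matrix.

**Definition 5:** Let

$$R_M:=\inf_{\mathbf Q}\Big\{I(\mathbf X;\mathbf Q,\mathbf V_{M\mathbf Q})+M\,\mathbb E\psi(\mathbf Q)\Big\},\tag{10}$$

where $\mathbf Q=\mathbf Q(\mathbf X)$ ranges over countably valued functions of $\mathbf X$ with $0\prec\mathbf Q\preceq\mathbf I$.

For $S=1$ and constant $\mathbf Q$, the expression in braces is the replica potential of [8]. Allowing $\mathbf Q$ to depend on $\mathbf X$ accommodates mixtures of signal models.

By (2), the natural precision is $(\mathbf I+\mathbf C)^{-1}$, which depends on the measurements. The last lemma replaces it by a function of $\mathbf X$ alone.

**Lemma 6:** Let $\|\mathbf X\|\le\kappa$ and $b:=1+4\kappa^2$. Let $n,\nu,m$ be positive integers with $m\le4M$. Let $U$ be a finitely valued function of $\mathbf X$, and let $\mathbf T=\mathbf T(U)\succeq0$ satisfy $\|\mathbf T\|+n\le2M$. Put $\mathcal G:=(U,\mathbf V_{\mathbf T},\mathcal D_m)$. Then some finitely valued $\mathbf Q=\mathbf Q(\mathbf X)$ with $0\prec\mathbf Q\preceq\mathbf I$ satisfies

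$$I(\mathbf X;U,\mathbf Q,\mathbf V_{\mathbf T+n\mathbf Q},\mathcal D_m)+n\,\mathbb E\psi(\mathbf Q)\le I(\mathbf X;\mathcal G)+n\phi(\mathcal G)+\varepsilon,\tag{11}$$

where $\varepsilon:=nS/\nu+\tau+6b\sqrt{MS\tau}$ and $\tau:=S^2\log(3b\nu)$.

*Proof:* Let $\{\mathbf Q_i\}$ be a $1/(b\nu)$-net, in spectral norm, of the convex set $\{b^{-1}\mathbf I\preceq\mathbf Q\preceq\mathbf I\}$. By the volume bound, it can be taken to have at most $e^\tau$ points.

For $\mathbf C=\mathbf C(\mathcal G)$, this set contains the minimizer in (2). The gradient $\frac12(\mathbf I+\mathbf C-\mathbf Q^{-1})$ has norm at most $b$ on the set. Hence some index $\hat\imath=\hat\imath(\mathcal G)$ attains (2) within $S/\nu$.

For each $i$, consider a further observation $\mathbf V_i':=\sqrt n\,\mathbf X\mathbf Q_i^{1/2}+\mathbf W'$ and the information density

$$L_i:=\log\frac{p_i(\mathbf Y,\mathbf V_{\mathbf T},\mathbf V_i'\,|\,\mathbf X,\mathbf F)}{p_i(\mathbf Y,\mathbf V_{\mathbf T},\mathbf V_i'\,|\,U,\mathbf F)},\qquad d_i(\mathbf X):=\mathbb E[L_i|\mathbf X].$$

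Here $\mathbf F$ and $\mathbf Y$ have $m$ rows. Given $\mathcal G$, the observation $\mathbf V_i'$ carries at most $\frac n2\operatorname{tr}(\mathbf Q_i\mathbf C(\mathcal G))$ nats. The chain rule gives

$$\mathbb E[L_{\hat\imath}+n\psi(\mathbf Q_{\hat\imath})]\le I(\mathbf X;\mathcal G)-H(U)+n\phi(\mathcal G)+nS/\nu.$$

Let $i^*=i^*(\mathbf X)$ minimize $d_i(\mathbf X)+n\psi(\mathbf Q_i)$, and put $\mathbf Q:=\mathbf Q_{i^*}$. Conditional mutual information is at most the average divergence to any reference law that depends only on the conditioning. So the left side of (11) is at most

$$H(U)+\tau+\mathbb E[d_{i^*}+n\psi(\mathbf Q_{i^*})]\le H(U)+\tau+\mathbb E[d_{\hat\imath}+n\psi(\mathbf Q_{\hat\imath})].$$

It remains to prove

$$\mathbb E\max_i(d_i-L_i)\le6b\sqrt{MS\tau}.\tag{12}$$

We use Gaussian concentration. An $\omega$-Lipschitz function of a standard Gaussian vector has variance at most $\omega^2$ and is sub-Gaussian with variance proxy $\omega^2$. The expected maximum of $e^\tau$ such centered variables is therefore at most $\omega\sqrt{2\tau}$.

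Condition on $\mathbf X$. Write $\boldsymbol\Delta:=\mathbf X-\mathbf X'$, where $\mathbf X'$ is an integration variable with the law of the signal given $U$. Then $e^{-L_i}$ is the integral of

$$\exp\Big\{\tfrac12\|\mathbf Z\|_F^2-\tfrac12\|\mathbf Z+\mathbf F\boldsymbol\Delta\|_F^2-\langle\mathbf W,\boldsymbol\Delta\mathbf T^{1/2}\rangle-\sqrt n\langle\mathbf W',\boldsymbol\Delta\mathbf Q_i^{1/2}\rangle-\tfrac12\operatorname{tr}\big(\boldsymbol\Delta(\mathbf T+n\mathbf Q_i)\boldsymbol\Delta^T\big)\Big\}.$$

Let $\bar L_i$ be the mean of $L_i$ over $(\mathbf F,\mathbf Z)$. It is $\sqrt{2bMS}$-Lipschitz in $(\mathbf W,\mathbf W')$, so

$$\mathbb E\max_i(d_i-\bar L_i)\le2\sqrt{bMS\tau}.$$

Now fix $(\mathbf W,\mathbf W')$ as well. Up to an additive constant, $L_i=\frac12r_i^2-\frac12\|\mathbf Z\|_F^2$, where $r_i\ge0$ is defined by

$$\tfrac12r_i^2:=-\log\int e^{-\|\mathbf Z+\mathbf F\boldsymbol\Delta\|_F^2/2}\,d\pi_i$$

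and $\pi_i$ is the posterior given $(U,\mathbf V_{\mathbf T},\mathbf V_i')$.

Let $\pi_i'$ be $\pi_i$ reweighted by the integrand and normalized. Then $r_i^2=\int\|\mathbf Z+\mathbf F\boldsymbol\Delta\|_F^2\,d\pi_i'+2D(\pi_i'\|\pi_i)$, and therefore

$$\|\nabla_{(\mathbf F,\mathbf Z)}\tfrac12r_i^2\|^2\le b\int\|\mathbf Z+\mathbf F\boldsymbol\Delta\|_F^2\,d\pi_i'\le b\,r_i^2 .$$

Thus $r_i$ is $\sqrt b$-Lipschitz. Jensen's inequality gives $\mathbb Er_i^2\le mSb$. With $\bar r_i:=\mathbb Er_i$, we have

$$\tfrac12(\mathbb Er_i^2-r_i^2)\le b/2+\bar r_i(\bar r_i-r_i).$$

The fluctuation of $\|\mathbf Z\|_F^2$ has mean zero and is the same for all $i$. Hence $\mathbb E\max_i(\bar L_i-L_i)\le b/2+b\sqrt{8MS\tau}$. Adding the two bounds gives (12). ∎

## 4. Main results

The first theorem holds for every number of measurement vectors.

**Theorem 7:** Let $\|\mathbf X\|\le\kappa$ almost surely, and let $L:=8+6\log(1+4\kappa^2)$. For all $N$, $S$ and $m\ge0$,

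$$0\le\phi_m-(I_{m+1}-I_m)\le L(\phi_m-\phi_{m+1}).\tag{13}$$

Consequently, for every $M$,

$$0\le\sum_{m=0}^{M-1}\phi_m-I_M\le L(\phi_0-\phi_M).\tag{14}$$

*Proof:* The left side of (13) is (4). Given $\mathcal D_m$, the signal $\mathbf X-\hat{\mathbf X}$ is centered and has norm at most $2\kappa$. Apply Lemma 4 to its conditional law with $b=1+4\kappa^2$, and average over $\mathcal D_m$. This proves (13). Summing gives (14). ∎

The second theorem removes the measurement matrix.

**Theorem 8:** Let $\mathbb E\|\mathbf X\|_F^2\le PS$ with $P\ge1$, and let $S\le M$. For every $N$,

$$|I_M-R_M|\le c\,P\,MS\,(S/M)^{1/9}.\tag{15}$$

*Proof:* **Upper bound on $I_M$.** Fix $\mathbf Q(\mathbf X)$ as in (10), and let $\bar\psi:=\mathbb E\psi(\mathbf Q)$. For real $k\ge0$, put $I(m,k):=I(\mathbf X;\mathcal D_m,\mathbf V_{k\mathbf Q}|\mathbf Q)$. By the I-MMSE identity,

$$\partial_kI(m,k)=\tfrac12\mathbb E\operatorname{tr}\big(\mathbf Q\,\mathbf C(\mathbf Q,\mathcal D_m,\mathbf V_{k\mathbf Q})\big)\in[0,PS/2].$$

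Together with (4) and (2), this gives

$$I(m+1,k)-I(m,k)\le\partial_kI(m,k)+\bar\psi.$$

The average $\bar I(m,k)$ of $I(m,\cdot)$ over $[k,k+\sqrt M]$ satisfies the same inequality. Its derivative in $k$ is $PS/(2\sqrt M)$-Lipschitz. Hence

$$\bar I(m+1,k)\le\bar I(m,k+1)+\bar\psi+PS/(4\sqrt M).$$

Iterate this $M$ times, and use $I(M,0)\le\bar I(M,0)$ and $\bar I(0,M)\le I(0,M)+PS\sqrt M/4$. We have $I_M\le H(\mathbf Q)+I(M,0)$, while $H(\mathbf Q)+I(0,M)=I(\mathbf X;\mathbf Q,\mathbf V_{M\mathbf Q})$. Therefore

$$I_M\le R_M+PS\sqrt M/2,$$

which is stronger than required.

**Lower bound for bounded signals.** Let $\nu:=\lfloor(M/S)^{1/8}\rfloor$, and assume first that $\|\mathbf X\|^2\le\nu$. Put

$$b:=1+4\nu,\qquad \Phi:=\tfrac S2\log b,\qquad n:=\lceil M/\nu^2\rceil,\qquad \beta:=n\Phi/\nu .$$

Every log-determinant error is at most $\Phi$. Also $M\le\nu^2n\le M+\nu^2\le2M$.

We construct $\mathbf Q_1,\dots,\mathbf Q_{\nu^2}$ one at a time. After $k$ steps, let $U_k:=(\mathbf Q_1,\dots,\mathbf Q_k)$ and $\mathbf T_k:=n\sum_{i\le k}\mathbf Q_i$. For integers $j\ge0$, define

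$$J_k(j):=I(\mathbf X;U_k,\mathbf V_{\mathbf T_k},\mathcal D_{jn})+n\sum_{i\le k}\mathbb E\psi(\mathbf Q_i).$$

The increments of $J_k$ lie in $[0,n\Phi]$. A quadratic penalty, as in the theory of viscosity solutions, selects a point where they do not drop abruptly. Let $j_k:=\nu^2+\nu-k$ and

$$\Theta_k:=\min_{j\ge0}\{J_k(j)+\beta(j-j_k)^2\}.$$

Fix $k<\nu^2$ and a minimizer $j$, and put $d:=j-j_k$. Comparison with $j_k$ gives $d\le0$ and $\beta d^2\le n\Phi|d|$. Thus $|d|\le\nu$, $j\ge1$ and $jn\le4M$.

Choose $\mathbf Q_{k+1}$ by Lemma 6 with $\mathcal G=(U_k,\mathbf V_{\mathbf T_k},\mathcal D_{jn})$. Theorem 7, applied conditionally on $(U_k,\mathbf V_{\mathbf T_k})$, and the monotonicity (3) give

$$n\phi(\mathcal G)\le J_k(j)-J_k(j-1)+L\Phi\le\beta\big((d-1)^2-d^2\big)+L\Phi.$$

The last step uses the minimality of $j$. Since $j-j_{k+1}=d+1$, (11) yields

$$\Theta_{k+1}\le J_{k+1}(j)+\beta(d+1)^2\le\Theta_k+2\beta+L\Phi+\varepsilon .$$

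At the start, $\Theta_0\le I_{j_0n}\le I_M+(\nu^2+\nu n)\Phi$. At the end, use $\mathbf Q:=\nu^{-2}\sum_i\mathbf Q_i$ in (10). Convexity of $\psi$, data processing and $\nu^2n\ge M$ give $R_M\le J_{\nu^2}(0)\le\Theta_{\nu^2}$. Combining these bounds,

$$R_M-I_M\le3\nu n\Phi+\nu^2(L+1)\Phi+\nu^2\varepsilon\le c\,MS\,\frac{\log(2\nu)}{\nu}.\tag{16}$$

The last inequality uses $n\le2M/\nu^2$, $b\le5\nu$ and $1/M\le S/M\le\nu^{-8}$.

**Removing the bound.** Let $k:=\max\{1,\lceil\|\mathbf X\|_F^2/S\rceil\}$. Then $\mathbb Ek\le2P$ and $H(k)\le\log(2eP)$.

The dual Sudakov inequality [19] states that a Euclidean ball of radius $r$ has an $\epsilon$-net, in a given norm, of logarithmic size at most $c(r\,\mathbb E\|\mathbf G\|/\epsilon)^2$. Here $\mathbf G$ is standard Gaussian. For $S\times S$ matrices in spectral norm, $\mathbb E\|\mathbf G\|\le2\sqrt S$. So the Frobenius ball of radius $\sqrt{kS}$ contains a spectral $\sqrt k$-net with at most $e^{cS^2}$ points.

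Let $\mathbf N$ be a net point nearest to $(\mathbf X^T\mathbf X)^{1/2}$, and let $U:=(k,\mathbf N)$. Then $H(U)\le cPS^2$. The matrix $\mathbf A:=2\mathbf N^T\mathbf N+2k\mathbf I$ satisfies

$$\mathbf X^T\mathbf X\preceq\mathbf A,\qquad \operatorname{tr}\mathbf A\le4kS.$$

Put $\mathbf B:=(\mathbf I+\mathbf A/\nu)^{-1}$ and $\mathbf X':=\mathbf X\mathbf B^{1/2}$, so that $\|\mathbf X'\|^2\le\nu$. Given $U$, measurements of $\mathbf X'$ are obtained by adding independent Gaussian noise to $\mathbf Y\mathbf B^{1/2}$. Their average conditional information is thus at most $I(\mathbf X;\mathcal D_M|U)\le I_M$.

Apply the construction behind (16) to each conditional law of $\mathbf X'$. It produces a precision $\mathbf Q'$, and we set $\mathbf Q:=\mathbf B^{1/2}\mathbf Q'\mathbf B^{1/2}\preceq\mathbf I$. Observing $\mathbf X'$ at precision $M\mathbf Q'$ is equivalent to observing $\mathbf X$ at precision $M\mathbf Q$. Moreover,

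$$\psi(\mathbf Q)\le\psi(\mathbf Q')-\tfrac12\log\det\mathbf B\le\psi(\mathbf Q')+2kS/\nu .$$

It follows that

$$R_M\le I_M+cMS\log(2\nu)/\nu+4PMS/\nu+cPS^2.$$

Since $\nu\ge\frac12(M/S)^{1/8}$, this proves (15). ∎

The range $S=o(M)$ cannot be enlarged.

**Proposition 9:** For every even $S\le M$ and every $P\ge1$, there is a Gaussian signal with $\mathbb E\|\mathbf X\|_F^2\le PS$ and

$$R_M-I_M\ge\frac{S(S-2)}{16}\log P-MS .$$

In particular, if $S\ge\theta M$ and $P=e^{32/\theta}$, the gap is at least $(1-4/S)MS$.

*Proof:* Let $N:=M+S/2$. Let $\mathcal T$ be the space of $N\times S$ matrices whose top $S\times S$ block is skew-symmetric. Its dimension is $d=\mu S$ with $\mu:=M-\frac12$. Every orthonormal basis $\{\mathbf E_i\}$ of $\mathcal T$ satisfies $\sum_i\mathbf E_i^T\mathbf E_i=\mu\mathbf I$, as the standard basis shows. Let $\mathbf X$ be isotropic Gaussian on $\mathcal T$ with variance $P/M$ per dimension.

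Let $\mathcal A_{\mathbf Q}$ be the quadratic form $\mathbf E\mapsto\operatorname{tr}(\mathbf E\mathbf Q\mathbf E^T)$ on $\mathcal T$. Jensen's inequality in its eigenbasis gives

$$\log\det\mathcal A_{\mathbf Q}\ge\sum_i\operatorname{tr}\big(\mathbf E_i(\log\mathbf Q)\mathbf E_i^T\big)=\mu\log\det\mathbf Q.$$

Given $\mathbf Q$, the least squares error from $\mathbf V_{M\mathbf Q}$ is Gaussian with covariance $(M\mathcal A_{\mathbf Q})^{-1}$. Its entropy bounds $h(\mathbf X|\mathbf Q,\mathbf V_{M\mathbf Q})$ from above, so

$$I(\mathbf X;\mathbf Q,\mathbf V_{M\mathbf Q})\ge\tfrac d2\log P+\tfrac\mu2\,\mathbb E\log\det\mathbf Q.$$

As $\mu\le M$ and $\det\mathbf Q\le1$, we get $R_M\ge\frac d2\log P-MS/2$.

Let the columns of $\mathbf N\in\mathbb R^{N\times S/2}$ span $\ker\mathbf F$, and let $\mathbf N_1$ be its top $S$ rows. Almost surely $\mathbf N_1$ has full column rank, since the last $N-S\le M$ columns of $\mathbf F$ are linearly independent. For every skew-symmetric $\mathbf J$, the matrix $\mathbf N\mathbf J\mathbf N_1^T$ lies in $\mathcal T$ and is annihilated by $\mathbf F$.

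The form $\|\mathbf F\mathbf E\|_F^2/M$ on $\mathcal T$ therefore has rank at most $r:=d-S(S-2)/8$. Its expected trace is $d$. Applying $\log(1+P\lambda)\le\log P+\lambda$ to its non-zero eigenvalues gives $I_M\le\frac r2\log P+\frac d2$. Subtracting proves the claim. ∎

We now return to the joint support set. Consider a sequence of problems with the following properties, where $P,\kappa,\rho$ are positive constants.

- **(A1)** $\mathcal I$ is uniform among the sets of size $K$. Also $M\asymp K$, $S\asymp\log(N/K)\to\infty$ and $S=o(K)$.
- **(A2)** $\mathbb E\|\mathbf X\|_F^2\le PS$ and $\mathbb P\{\|\mathbf X\|\le\kappa\}\to1$.
- **(A3)** The expected number of $i\in\mathcal I$ with $\|\mathbf x^i\|^2<\rho S/K$ is $o(K)$.

The amplitudes may be arbitrarily dependent. A decoder *succeeds* if it outputs a set $\mathcal J$ of size $K$ with $\mathbb E|\mathcal I\setminus\mathcal J|=o(K)$. Let $R_M^\circ$ be (10) for the conditional law of $\mathbf X$ given $\mathcal I$, averaged over $\mathcal I$.

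**Theorem 10:** Assume (A1)–(A3). If a decoder succeeds with $M$ measurements, then

$$R_M-R_M^\circ=(1+o(1))\,K\log(N/K).\tag{17}$$

Conversely, if (17) holds, then a decoder succeeds with $(1+o(1))M$ measurements.

*Proof:* Apply Theorem 8 with and without conditioning on $\mathcal I$. Since $\mathcal I$ is a function of $\mathbf X$,

$$I(\mathcal I;\mathcal D_M)=R_M-R_M^\circ+o(MS).$$

Also $H(\mathcal I)\sim K\log(N/K)\asymp MS$. Thus (17) is equivalent to $H(\mathcal I|\mathcal D_M)=o(MS)$.

Suppose that a decoder succeeds, and let $k:=\mathbb E|\mathcal I\setminus\mathcal J|$. Describing $\mathcal I\cap\mathcal J$ and then $\mathcal I\setminus\mathcal J$ gives

$$H(\mathcal I|\mathcal D_M)\le K\log2+k\log(eN/k)=o(MS).$$

Conversely, suppose that $H(\mathcal I|\mathcal D_M)=o(MS)$. Condition the signal law on $\|\mathbf X\|\le\kappa$. This event has probability $1-o(1)$, so the entropy bound and (A3) persist, and it suffices to succeed under the new law.

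Put $b:=1+4\kappa^2$. Choose $n=o(M)$ with $n\to\infty$ and $H(\mathcal I|\mathcal D_M)=o(nS)$. Apply (13) without conditioning on $\mathcal I$, and (4) with it. This gives

$$\sum_{m=M}^{M+n-1}\big(\phi(\mathcal D_m)-\phi(\mathcal D_m,\mathcal I)\big)\le I(\mathcal I;\mathcal D_{M+n}|\mathcal D_M)+L\phi_0=o(nS).$$

Fix $m$ whose summand is $o(S)$. Let $\hat{\mathbf X}$ and $\hat{\mathbf X}^\circ$ be the posterior means given $\mathcal D_m$ and $(\mathcal D_m,\mathcal I)$, respectively. By (3), $\mathbb E\|\hat{\mathbf X}^\circ-\hat{\mathbf X}\|_F^2=o(S)$.

The decoder outputs the set $\mathcal J$ of the $K$ largest rows of $\hat{\mathbf X}$. Put $\mathcal M:=\mathcal I\setminus\mathcal J$. The matrix $\hat{\mathbf X}^\circ$ vanishes outside $\mathcal I$, so

$$\|\hat{\mathbf X}_{\mathcal M}\|_F\le\|\hat{\mathbf X}_{\mathcal J\setminus\mathcal I}\|_F\le\|\hat{\mathbf X}^\circ-\hat{\mathbf X}\|_F .$$

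Hence $\mathbb E\|\hat{\mathbf X}^\circ_{\mathcal M}\|_F^2=o(S)$.

To pass from $\hat{\mathbf X}^\circ$ to $\mathbf X$, let $\mathbf v^i$ be the rows of $\mathbf F^T\mathbf Y/m$. Gaussian moment formulas give, conditionally on $\mathbf X$,

$$\mathbb E\mathbf v^i=\mathbf x^i,\qquad \mathbb E\|\mathbf v^i\|^2\le\|\mathbf x^i\|^2+bS/m,\qquad \operatorname{Var}\langle\mathbf x^i,\mathbf v^i\rangle\le b\|\mathbf x^i\|^2/m .$$

Since $K=O(m)$, it follows that

$$\mathbb E\sum_{i\in\mathcal I}\|\mathbf v^i\|^2=O(S),\qquad \mathbb E\sum_{i\in\mathcal I}\big|\langle\mathbf x^i,\mathbf v^i\rangle-\|\mathbf x^i\|^2\big|=O(\sqrt S).$$

The set $\mathcal M$ and the vectors $\mathbf v^i$ are functions of $(\mathcal D_m,\mathcal I)$. Conditioning on this pair and using the Cauchy–Schwarz inequality,

$$\mathbb E\|\mathbf X_{\mathcal M}\|_F^2\le\mathbb E\sum_{i\in\mathcal M}\langle\hat{\mathbf x}^{\circ i},\mathbf v^i\rangle+O(\sqrt S)=o(S).$$

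By (A3), $\mathbb E|\mathcal M|=o(K)$. ∎

For Gaussian amplitudes, (17) is explicit. Define

$$v(\alpha,\lambda):=\min_{0<q\le1}\Big\{\tfrac12\log(1+\alpha q\lambda)+\tfrac\alpha2(q-1-\log q)\Big\},\qquad \Psi(\alpha,\lambda):=\tfrac\alpha2\log(1+\lambda)-v(\alpha,\lambda).$$

The function $v$ is a variational form of the Verdú–Shamai formula [21].

**Corollary 11:** Assume (A1). Given $\mathcal I$, let the non-zero rows be i.i.d. $\mathcal N(0,\boldsymbol\Sigma/K)$, where $\|\boldsymbol\Sigma\|=O(1)$ and $\operatorname{tr}\boldsymbol\Sigma\asymp S$. Let $\lambda_1,\dots,\lambda_S$ be the eigenvalues of $\boldsymbol\Sigma$. Then Theorem 10 applies, and (17) is equivalent to

$$\sum_{s=1}^S\Psi(M/K,\lambda_s)\ge(1-o(1))\log(N/K).\tag{18}$$

*Proof:* Conditions (A2) and (A3) follow from Gaussian concentration. Put $\alpha:=M/K$ and

$$a_0(\mathbf Q):=\tfrac\alpha2\operatorname{tr}(\mathbf Q\boldsymbol\Sigma),\qquad a_1(\mathbf Q):=\tfrac12\log\det(\mathbf I+\alpha\mathbf Q^{1/2}\boldsymbol\Sigma\mathbf Q^{1/2}).$$

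We claim that, with minima over constant $0\prec\mathbf Q\preceq\mathbf I$,

$$\begin{aligned}R_M&=\min_{\mathbf Q}\big\{K\min\{a_0,\ a_1+\log(N/K)\}+M\psi\big\}+o(KS),\\ R_M^\circ&=\min_{\mathbf Q}\{Ka_1+M\psi\}+o(KS).\end{aligned}\tag{19}$$

For constant $\mathbf Q$, we have $I(\mathbf X;\mathbf V_{M\mathbf Q})\le Ka_0$ and $I(\mathbf X;\mathbf V_{M\mathbf Q}|\mathcal I)=Ka_1$. These give the upper bounds in (19).

For the lower bounds, let $p_{\mathbf Q}$ be the density of $\mathbf V=\mathbf V_{M\mathbf Q}$ at a constant precision. When $\mathbf Q$ is a function of $\mathbf X$, the joint density of $(\mathbf Q,\mathbf V)$ is at most $p_{\mathbf Q}(\mathbf V)$. Hence

$$I(\mathbf X;\mathbf Q,\mathbf V)\ge\mathbb E\log\frac{p(\mathbf V|\mathbf X)}{p_{\mathbf Q}(\mathbf V)}.$$

The support law is at most $N+1$ times the i.i.d. Bernoulli$(K/N)$ law. At a cost of $\log(N+1)=o(KS)$, we may therefore replace $p_{\mathbf Q}$ by the product of the row densities

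$$(1-K/N)\varphi_0+(K/N)\varphi_1,$$

where $\varphi_0$ and $\varphi_1$ are the densities of $\mathcal N(0,\mathbf I)$ and $\mathcal N(0,\mathbf I+\alpha\mathbf Q^{1/2}\boldsymbol\Sigma\mathbf Q^{1/2})$.

Given $\mathbf X$, each zero row contributes a non-negative divergence. A non-zero row with noise $\mathbf w$ and output $\mathbf v$ contributes at least

$$\min\{\ell_0,\ \ell_1+\log(N/K)\}-\log2,\qquad \ell_j:=\log\frac{\varphi_0(\mathbf w)}{\varphi_j(\mathbf v)}.$$

Each difference $\ell_j-a_j(\mathbf Q)$ has the form $\mathbf u^T\mathbf B\mathbf u-\operatorname{tr}\mathbf B$. Here $\mathbf u\in\mathbb R^{2S}$ is the standard Gaussian vector generating that row and its noise, and $\mathbf B=\mathbf B_j(\mathbf Q)$ has norm $O(1)$. Symmetrization and contraction [19], with independent signs $\epsilon_i$, give

$$\mathbb E\sup_{\|\mathbf B\|\le1}\sum_{i=1}^K|\mathbf u_i^T\mathbf B\mathbf u_i-\operatorname{tr}\mathbf B|\le cK\sqrt S+c\sqrt S\;\mathbb E\Big\|\sum_i\epsilon_i(\mathbf u_i\mathbf u_i^T-\mathbf I)\Big\|_F .$$

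The right side is $O(K\sqrt S+S\sqrt{KS})=o(KS)$. This proves the lower bound for $R_M$. The bound for $R_M^\circ$ is the same argument with $\ell_1$ alone.

By (2), the minimum of $Ka_0+M\psi$ is $\frac M2\sum_s\log(1+\lambda_s)$. Fiedler's inequality [20] states that the determinant of a sum of two positive semidefinite matrices is at least the product of the sums of their equally ordered eigenvalues. Apply it to $\mathbf Q^{-1}+\alpha\boldsymbol\Sigma$. It shows that $Ka_1+M\psi$ is minimized by a matrix commuting with $\boldsymbol\Sigma$, with minimum $K\sum_sv(\alpha,\lambda_s)$. Thus

$$R_M-R_M^\circ=K\min\Big\{\log(N/K),\ \sum_s\Psi(\alpha,\lambda_s)\Big\}+o(KS),$$

which proves the corollary. ∎

**Comments:** First, the error in (14) is at most $L$ times the capacity bound for one measurement, however large $M$, $N$ and $S$ are. If only $\|\mathbf X\|_F^2\le PS$ is known, with $P$ fixed, we may take $\kappa^2=PS$ and use $\phi_0\le\frac S2\log(1+P)$. The error is then $o(MS)$ whenever $\log(2S)=o(M)$. So Theorem 7 remains accurate far beyond the range of Theorem 8.

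Second, (18) is the relation between $M$ and $S$ sought in [1], for approximate reconstruction with Gaussian amplitudes in regime (A1). For $\boldsymbol\Sigma=\lambda\mathbf I$, the threshold is $S\,\Psi(M/K,\lambda)=\log(N/K)$. This curve has two limits:

- As $\alpha\to\infty$, $\Psi\sim\frac\alpha2\log(1+\lambda)$. For small $S/\log(N/K)$, the curve approaches the inverse law $M=2K\log(N/K)/(S\log(1+\lambda))$.
- As $\alpha\to0$, $\Psi\sim\alpha^2\lambda^2/(4(1+\lambda)^2)$. For large $S/\log(N/K)$, it approaches $M=2(1+1/\lambda)K\sqrt{\log(N/K)/S}$.

In particular, $K$ is not a lower limit for $M$ with these signals. The second limit has the square-root dependence found in [6] for independent matrices.

Last, the results are information-theoretic. We do not give an efficient algorithm, and Theorem 10 allows $o(K)$ missed indices.

## 5. Conclusions

We have studied the MMV model with one Gaussian matrix and a general signal distribution. For signals of bounded spectral norm, the mutual information is the area under the log-determinant error curve, up to a dimension-free multiple of its initial height. For signals of bounded average power and $S=o(M)$, it is given by (10) up to $o(MS)$, and this can fail when $S$ is proportional to $M$. Under (A1)–(A3), these two laws determine the threshold for approximate joint support set reconstruction. For Gaussian amplitudes, the threshold is (18), which depends on the whole spectrum of the covariance across the measurement vectors.
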